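\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Rb}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\sc A logarithmic law for the relaxed surface energy\\ of an optimal design problem in $BD(\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the surface energy density that arises in the relaxation of a perimeter-penalised optimal design problem for two perfectly plastic materials. In three dimensions, for an open class of pairs of materials which includes isotropic ones, a slip of size $t$ costs a linear term plus an excess between $c\,t/\log t$ and $C\,t\log\log t/\log t$. Likewise, a perimeter penalisation of weight $\e$ changes the minimal energy of a Dirichlet problem by $1/|\log\e|$, up to a doubly logarithmic factor. This cannot happen in two dimensions. The lower bound holds for arbitrary sets of finite perimeter.
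\end{abstract}

\section{Introduction}

An arrangement of two materials with least energy need not exist, since nearly optimal ones may develop ever finer microstructure. The usual remedy, due to Ambrosio \& Buttazzo \cite{AB} and Kohn \& Lin \cite{KL}, is to charge the area of the interface. For perfectly plastic materials the energy grows linearly, displacements lie in $BD(\Omega)$, and the strain may concentrate on slip surfaces. After the work of Carita \& Zappale \cite{CZ} in $BV$, Barroso, Matias \& Zappale \cite{BMZ} studied the relaxation of
$$\int_\Omega \chi W_1(\E u)+(1-\chi)W_0(\E u)\,dx+|D\chi|(\Omega),$$
where $\chi$ is a characteristic function and $\E u$ is the symmetrised gradient. Other representation results in $BD$ are found in \cite{CFVG,DD,FMZ}.

The bulk and Cantor densities in \cite{BMZ} are those of a single phase. The two materials interact only through the surface density, which, under a mild condition on the behaviour of $W_i$ at infinity, is
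\begin{equation}\label{K}
K(a,b,u^+,u^-,\nu):=\inf\Big\{\int_{Q_\nu}H_{\chi(x)}(\E u)\,dx+|D\chi|(Q_\nu)\Big\}.
\end{equation}
Here $H_i$ is the recession function of the symmetric quasiconvex envelope of $W_i$, and $Q_\nu$ is a centred unit cube with two faces normal to $\nu$. The infimum is over pairs $(\chi,u)\in BV_{\rm loc}\times W^{1,1}_{\rm loc}$ on the strip $\{|x\cdot\nu|<\frac12\}$ that are periodic along the strip and have traces $(a,u^+)$ and $(b,u^-)$ on its two sides.

This formula leaves open how strong a slip surface is, how much microstructure it contains, and how far the penalisation moves the problem that it is meant to regularise. We address these questions here. Since $H_i$ is one-homogeneous, a large jump plays the same role as a small weight on the perimeter.

We assume throughout that $H_i$ is the support function of a convex body $\cC_i\subset\Rb^{N\times N}_s$, the elasticity domain of phase $i$, which contains $0$ in its interior and has a $C^2$ boundary with positive principal curvatures. Let $H$ be the support function of $\cC_0\cap\cC_1$. Fix linearly independent unit vectors $z,\nu$, put $R:=z\odot\nu$, and let $\sigma^*$ be the unique maximiser of $\sigma:R$ in $\cC_0\cap\cC_1$. By the Lagrange multiplier rule,
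\begin{equation}\label{flow}
R=A_0+A_1,\qquad A_i\text{ in the normal cone to }\cC_i\text{ at }\sigma^*.
\end{equation}
Thus $A_i$ is the direction of plastic flow of phase $i$ under the stress $\sigma^*$. We set
$$L:=\spn\{A_0,A_1\}.$$
Given $a,b\in\{0,1\}$ and a bounded Lipschitz domain $\Omega$, we let $\Theta(t)$ denote either of the quantities
\begin{gather}
\frac1tK(a,b,tz,0,\nu)-H(R),\label{T1}\\
\inf\Big\{\int_\Omega H_\chi(\E u)\,dx+\frac1t|D\chi|(\Omega):\ \chi\in BV(\Omega;\{0,1\}),\ u\in Rx+W^{1,1}_0(\Omega;\Rb^N)\Big\}-|\Omega|H(R).\label{T2}
\end{gather}
Both are non-negative by Jensen's inequality. Our main result is the following.

\begin{theorem}\label{main}
Let $N=3$ and let $A_0,A_1$ be linearly independent. Assume that
\begin{equation}\label{hyp}
L\text{ contains a positive definite matrix, and at least one of }A_0,A_1\text{ is indefinite.}
\end{equation}
Then there are $c,C>0$ such that, for all $t\ge16$,
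$$\frac{c}{\log t}\le\Theta(t)\le C\,\frac{\log\log t}{\log t}.$$
The upper bound holds also without \eqref{hyp}.
\end{theorem}

In terms of microstructure, the proof shows that a bulk energy within a factor $1+\eta$ of the optimal one can be reached with interfacial area $\eta^{-C/\eta}$, and cannot be reached with area less than $e^{c/\eta}$, for small $\eta$. The next result shows that the dimension and the definite matrix in \eqref{hyp} are what cause this.

\begin{theorem}\label{fast}
Let $N\ge2$ and $t\ge16$.
\begin{itemize}
\item[i)] If $A_0,A_1$ are linearly dependent, then $\Theta(t)\le C/t$.
\item[ii)] If $L$ contains a matrix $v\odot v'$ that is not a multiple of $R$, then $\Theta(t)\le Ce^{-c\sqrt{\log t}}$.
\end{itemize}
One of these two cases always occurs if $N=2$. The same is true if $N=3$, both phases are isotropic and $L$ contains no definite matrix.
\end{theorem}

The hypotheses of Theorem~\ref{main} are open conditions on the data. If both yield functions depend only on the pressure and on the norm of the deviatoric stress, and $A_0,A_1$ are independent, then $L$ always contains the identity. The simplest example is
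$$W_0(\xi)=|\xi|+\alpha\tr\xi,\qquad W_1(\xi)=|\xi|-\alpha\tr\xi,\qquad 0<\alpha<1/\sqrt5,\qquad z\perp\nu .$$
Here $\sigma^*=\sqrt{1-3\alpha^2}\,R/|R|$, the $A_i$ are positive multiples of $\sigma^*\mp\alpha I$, and \eqref{hyp} holds. Hence
$$K(a,b,tz,0,\nu)=t\sqrt{(1-3\alpha^2)/2}+\frac{t}{(\log t)^{1+o(1)}},$$
whereas displacements depending only on $x\cdot\nu$ cost at least $t\sqrt{(1-\alpha^2)/2}$.

The qualitative fact $\Theta(t)\to0$ can be deduced from the theorem of Kirchheim \& Kristensen \cite{KK} that one-homogeneous rank-one convex functions are convex at rank-one matrices. Our upper bound makes their mechanism quantitative, and is related to the laminates used by Conti, Faraco \& Maggi \cite{CFM} for Ornstein's non-inequality. The lower bound rests on ellipticity away from the wave cone, as does the theorem of De Philippis \& Rindler \cite{DPR}.

Two-phase problems with a small interfacial energy usually obey power laws, starting with Kohn \& M\"uller \cite{KM} (see also \cite{CC,CM}). For the four-well Tartar square the energy is essentially $\exp(-c|\log\e|^{1/2})$, see R\"uland \& Tribuzio \cite{RT} and the refinement in \cite{Ma}. The rate in Theorem~\ref{main} is much slower, although there are only two phases and each has a convex energy. We know of no earlier rate for \eqref{T1} or \eqref{T2}.

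The reason for the logarithm is as follows. The flow directions have a component along $(z\times\nu)\otimes(z\times\nu)$, which slip cannot produce. Under \eqref{hyp}, compatibility allows this component to be created at a given length scale only at the price of a comparable deviation of the strain from $L$. Deviations at different scales are martingale differences with respect to $|Eu|$, so spreading the work over $k$ scales costs an energy $1/k$. The main difficulty is to bound $k$ by the logarithm of the perimeter, since a set of finite perimeter has no smallest scale. We show that only the scales at which the strain branches need be counted, by means of an off-centre mean value formula that lets us avoid the slip surfaces. The chains of test functions we use recall the chains of balls in the trace theory of Breit, Diening \& Gmeineder \cite{BDG}, but our system has an infinite-dimensional kernel.

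We do not know whether the factor $\log\log t$ is needed. In the three-dimensional cases covered by neither \eqref{hyp} nor Theorem~\ref{fast} we prove only the upper bound.

Section~\ref{prelim} fixes the notation and recalls known facts. Section~\ref{aux} contains a lamination lemma and the tools for the lower bound. Theorems~\ref{main} and \ref{fast} are proved in Section~\ref{proof}. From \cite{BMZ} we use only the definition \eqref{K}.

\section{Preliminaries}\label{prelim}

We use the following notation:
\begin{itemize}
\item $\xi:\xi'$ and $|\xi|$ are the Euclidean product and norm on the symmetric matrices $\Rb^{N\times N}_s$;
\item matrices of the form $v\odot v':=\frac12(v\otimes v'+v'\otimes v)$ are called \emph{compatible};
\item $B(x,r)$ is an open ball, $B_r:=B(0,r)$, and $\delta_y$ is the Dirac mass at $y$;
\item $c,C$ are positive constants that depend only on $\cC_0,\cC_1,z,\nu,\Omega$ and on parameters already fixed.
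\end{itemize}

\subsection{BV and BD Functions}

We refer to \cite{ACDM,T} for the following facts. For $u\in BD(B_r)$ there is a rigid motion $\bar u$ with $\int_{B_r}|u-\bar u|\,dx\le Cr|Eu|(B_r)$, and $BD(B_r)$ embeds compactly in $L^1$. If $Eu\in L^1$, then $u$ is a limit in the $BD$ norm of functions smooth up to the boundary. For a unit vector $w$, the measure $Eu\,w\cdot w$ is the integral, over the lines parallel to $w$, of the derivatives of $u\cdot w$ along these lines. Finally, $E=Eu$ satisfies Saint-Venant's equations
\begin{equation}\label{SV}
\partial_k\partial_lE_{ij}+\partial_i\partial_jE_{kl}=\partial_i\partial_kE_{jl}+\partial_j\partial_lE_{ik}.
\end{equation}

Let $\mu$ be an absolutely continuous positive measure on $\Rb^3$ with $\mu(B(y,s))\le\theta s^2$ for all balls. The inequality of Meyers \& Ziemer \cite{MZ} states that $\int|f|\,d\mu\le C\theta|Df|(\Rb^3)$ for compactly supported $f\in BV$. Applied to the phase of smaller volume in a ball $B$, together with the trace and relative isoperimetric inequalities, it gives
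\begin{equation}\label{MZ}
\min_{i=0,1}\mu(B\cap\{\chi\ne i\})\le C\theta\,|D\chi|(B),\qquad \chi\in BV(B;\{0,1\}).
\end{equation}

For finite positive measures $\lambda,\mu$ we use the maximal inequality \cite[Theorem 2.19]{Mat}
\begin{equation}\label{max}
\mu\big(\{x:\lambda(B(x,s))>\kappa\mu(B(x,s))\text{ for some }s>0\}\big)\le C\lambda(\Rb^N)/\kappa .
\end{equation}
It also holds for dyadic cubes containing $x$ and, on a line, for arbitrary intervals containing $x$. By the one-third trick there are $27$ dyadic grids in $\Rb^3$ such that every ball lies in a cube of comparable size from one of them. A \emph{dyadic cube} is a cube of any of these grids.

\subsection{The Excess Energy}

Suppose that $A_0,A_1$ are independent, and set
$$n_i:=A_i/|A_i|,\qquad g(i,\xi):=|\xi|-n_i:\xi .$$
The body $\cC_i$ lies between two balls that touch it at $\sigma^*$ with outer normal $n_i$. Comparing support functions,
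\begin{equation}\label{comp}
c\,g(i,\xi)\le H_i(\xi)-\sigma^*:\xi\le C\,g(i,\xi).
\end{equation}
In \eqref{T1} and \eqref{T2} the integral of $\sigma^*:\E u$ is fixed by the boundary conditions, and it equals the term that we have subtracted. So, up to constants, the bulk part of $\Theta$ is the integral of $g$. We also note that
\begin{equation}\label{gid}
\big|\xi-|\xi|n_i\big|^2=2|\xi|\,g(i,\xi),\qquad g(i,2A_i+\xi)\le C\min\{|\xi|,|\xi|^2\}.
\end{equation}

\section{Auxiliary Results}\label{aux}

In this section $A_0$ and $A_1$ are linearly independent.

\subsection{Laminates with Controlled Perimeter}

For $p\ge2N$ let $\Phi(\xi,p)$ be the infimum of $\int_{Q_\nu}g(\chi,\xi+\E\phi)\,dx$ over all Lipschitz $\phi$ vanishing on $\partial Q_\nu$ and all $\chi\in BV(\Rb^N;\{0,1\})$ vanishing outside $Q_\nu$ with $|D\chi|(\Rb^N)\le p$. The function $\Phi$ is non-increasing in $p$, positively one-homogeneous and $2$-Lipschitz in $\xi$, and $\Phi(\xi,p)\le\min_ig(i,\xi)$.

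\begin{lemma}\label{lam}
Let $S$ be compatible, $\lambda\in(0,1)$, and let $m\ge2$ be an integer. Then
\begin{align}
\Phi(\xi,m^2p)&\le\lambda\Phi(\xi+(1-\lambda)S,p)+(1-\lambda)\Phi(\xi-\lambda S,p)+C(|\xi|+|S|)/m,\label{lam1}\\
\Phi(\xi+S,m^4p)&\le\Phi(\xi,p)+\Phi(S,p)+C(|\xi|+|S|)/m.\label{lam2}
\end{align}
\end{lemma}

\begin{proof}
Write $S=v\odot v'$ with $|v'|=1$, so that $|v|\le\sqrt2|S|$. Let $\psi$ be $1$-periodic with $\psi(0)=0$, $\psi'=1-\lambda$ on $(0,\lambda)$ and $\psi'=-\lambda$ on $(\lambda,1)$. Put
$$\phi(x):=\min\{1/m,\dist(x,\partial Q_\nu)\}\,\psi(m\,x\cdot v')\,v .$$
Then $|\E\phi|\le C|S|$. Divide $Q_\nu$ into cubes of side $m^{-2}$. Those on which $\E\phi\equiv(1-\lambda)S$ have total volume $\lambda+O(1/m)$, and those on which $\E\phi\equiv-\lambda S$ have total volume $1-\lambda+O(1/m)$. In each of them insert a rescaled, almost optimal pair for the corresponding matrix, and put $\chi=0$ elsewhere. The perimeter is at most $m^{2N}m^{-2(N-1)}p$, which gives \eqref{lam1}.

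For \eqref{lam2}, apply \eqref{lam1} with $\xi+S$, $mS$, $1/m$, $m^2$ in place of $\xi$, $S$, $\lambda$, $m$. The two matrices on the right are $\xi+mS$ and $\xi$, and $\frac1m\Phi(\xi+mS,p)\le\Phi(S,p)+2|\xi|/m$.
\end{proof}

\subsection{A Normal Form and a Mean Value Formula}\label{normal}

In the rest of this section $N=3$ and \eqref{hyp} holds. The substitution $\tilde u(y)=T^{\top}u(Ty)$ gives $\E\tilde u(y)=T^\top\E u(Ty)T$. If $A_i$ is replaced by $T^\top A_iT$, then perimeters and the function $g$ change by bounded factors. We use this to bring $L$ to the form
$$L_*:=\spn\{I,e_1\odot e_3\}=\{\xi:\ \xi_{11}=\xi_{22}=\xi_{33},\ \xi_{12}=\xi_{23}=0\}.$$
First turn a definite element of $L$ into $I$ and $R$ into $\diag(\lambda_1,\lambda_2,\lambda_3)$. As $R$ has signature $(+,0,-)$, we may take $\lambda_1>\lambda_2=0>\lambda_3$. Now $L$ consists of the diagonal matrices with
$$(\lambda_2-\lambda_3)\xi_{11}+(\lambda_1-\lambda_2)\xi_{33}=(\lambda_1-\lambda_3)\xi_{22}.$$
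A dilation of the axes turns this relation into $\xi_{11}+\xi_{33}=2\xi_{22}$, and a rotation by $\pi/4$ about $e_2$ gives $L_*$. The matrix $R$ becomes a multiple of $e_1\odot e_3$.

\emph{In all arguments for the lower bound we assume that $L=L_*$.} Since $A_0,A_1$ are independent with sum $R$, we have
\begin{equation}\label{n22}
(n_0)_{22}\ne0,\qquad (n_1)_{22}\ne0 .
\end{equation}
For $j=1,3$ let $\Delta_j:=\partial_j^2+\partial_2^2$. By \eqref{SV},
\begin{equation}\label{ell}
\Delta_jE_{22}=\partial_2^2(E_{22}-E_{jj})+2\partial_j\partial_2E_{j2},\qquad j=1,3 .
\end{equation}
The components on the right vanish on $L_*$, and $\Delta_1+\Delta_3$ is elliptic.

\begin{lemma}\label{exact}
Let $v$ have bounded deformation on an open cube with sides parallel to the axes, and let $Ev=\beta I+\gamma\,e_1\odot e_3$. Then $(\Delta_1+\Delta_3)\beta=0$, so $\beta$ is analytic. If $\beta=0$, then $\gamma=f_1(x_1)+f_3(x_3)+\tau x_2$, with one-dimensional measures $f_1,f_3$ and $\tau\in\Rb$.
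\end{lemma}

\begin{proof}
The first claim is \eqref{ell}. If $\beta=0$, then \eqref{SV} gives $\nabla\partial_2\gamma=0$ and $\partial_1\partial_3\gamma=0$.
\end{proof}

We also need the planes close to $L$. Let $J:=n_1-n_0$, let $\pi$ be the orthogonal projection onto $J^\perp$, and let $\bar n:=\pi n_0=\pi n_1$. For $Y\in J^\perp$ near $\bar n$ put $L_Y:=\spn\{J,Y\}$, so that $L_{\bar n}=L$. The reduction above uses only a definite element and a second element with simple eigenvalues relative to it. It therefore applies to $L_Y$ and depends smoothly on $Y$. This gives matrices $T_Y$ with $T_Y^\top L_YT_Y=L_*$. Replacing them by $T_YT_{\bar n}^{-1}$, we may assume $T_{\bar n}=I$.

For $u\in C^\infty(\overline B_1;\Rb^3)$ and $\chi\in BV(B_1;\{0,1\})$ we write from now on
$$\mu:=|\E u|\,\mathcal L^3\lfloor B_1,\qquad \D:=\int_{B_1}g(\chi,\E u)\,dx,\qquad Z:=\pi\Big(\frac{\E u}{|\E u|}\Big),\qquad \beta_Y:=\E u\,T_Ye_2\cdot T_Ye_2 .$$
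Then $\beta_{\bar n}=\partial_2u_2$ and, using \eqref{gid},
\begin{equation}\label{ZL2}
|\beta_Y-\beta_{Y'}|\le C|Y-Y'|\,|\E u|,\qquad \int|Z-\bar n|^2\,d\mu\le2\D .
\end{equation}

The next lemma replaces a test function for $\beta_Y$ by a wider one, using only the strain in a half-space. For a unit vector $d$ let $B_r^d:=\{y:|y|\le r,\ y\cdot d\ge0\}$.

\begin{lemma}\label{transport}
Let $Y$ be close enough to $\bar n$, $d\in\{\pm e_1,\pm e_3\}$ and $r>0$. There is a smooth function $\omega$ with
$$\int\omega\,dx=1,\qquad \supp\omega\subset B^d_{3r}\cap\{y\cdot d\ge r/3\},\qquad |\nabla^j\omega|\le Cr^{-3-j}\quad(0\le j\le3)$$
and the following property. If $\varphi\in C_c^\infty$ and $\supp\varphi+B^d_{3r}\subset B_1$, then
$$\int(\varphi-\varphi*\omega)\,\beta_Y\,dx=\int\Psi:(Z-Y)\,d\mu$$
for a smooth $\Psi$ with $\supp\Psi\subset\supp\varphi+B_{3r}^d$ and $\|\nabla\Psi\|_\infty\le Cr^2\|\nabla^3\varphi\|_\infty$.
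\end{lemma}

\begin{proof}
By scaling and symmetry let $r=1$ and $d=e_3$. Put $v_\pm:=e_3\pm e_1$, and let $\lambda$ be the image of Lebesgue measure on $[0,1]^2$ under $(s,s')\mapsto sv_++s'v_-$. Since $\Delta_3-\Delta_1=\partial_{v_+}\partial_{v_-}$ is a wave operator,
$$(\Delta_3-\Delta_1)\lambda=\delta_0-\lambda',\qquad\lambda':=\delta_{v_+}+\delta_{v_-}-\delta_{2e_3}.$$
Cutting off the fundamental solution of $\Delta_1+\Delta_3$, we find $F\in L^1$ and a smooth $\omega_0$, both supported in $B_{1/2}$, with $(\Delta_1+\Delta_3)F=\delta_0-\omega_0$. Set $\omega:=\lambda'*\omega_0$, $F_1:=\lambda'*F-\lambda$ and $F_3:=\lambda'*F+\lambda$. Then
$$\delta_0-\omega=\Delta_1F_1+\Delta_3F_3 .$$
In particular $\int\omega=1$. The finite measures $F_1,F_3,\omega$ are supported in $\{|y|\le5/2,\ y_3\ge|y|/4\}$, and $y_3\ge1/2$ on $\supp\omega$. With $\zeta_j:=\varphi*F_j$ and $E=\E u$, \eqref{ell} yields
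$$\int(\varphi-\varphi*\omega)E_{22}\,dx=\sum_{j=1,3}\int\partial_2^2\zeta_j\,(E_{22}-E_{jj})+2\partial_j\partial_2\zeta_j\,E_{j2}\,dx .$$
Apply this identity in the coordinates $x=T_Yy$. As $T_Y$ is close to $I$, the supports are as claimed. On the right there appear only linear forms $\ell$ that vanish on $L_Y$, and for these $\ell(\E u)=\ell(Z-Y)|\E u|$.
\end{proof}

\subsection{Almost Monotonicity of the Density}

This is where we use the second half of \eqref{hyp}. Say that $A_0$ is indefinite. Then the form $A_0w\cdot w$ vanishes and changes sign at some $w\ne0$. At this vector $A_1w\cdot w\neq0$, because $L$ contains a definite matrix. Hence there is a non-empty open set $\Gamma\subset S^2$ on which $n_0w\cdot w$ and $n_1w\cdot w$ have one and the same sign and stay away from zero. With that sign, \eqref{gid} and Young's inequality give
\begin{equation}\label{mono}
\pm\,\xi w\cdot w\ge c|\xi|-Cg(i,\xi),\qquad w\in\Gamma,\ i=0,1 .
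\end{equation}
Put $\theta(x,s):=\mu(B(x,s))/s^2$.

\begin{lemma}\label{density}
There are sets $G_0,G_1\subset B_1$ with $\mu(B_1\setminus G_0)+\mu(B_1\setminus G_1)\le C\D$, and a constant $C_1\ge1$, such that:
\begin{itemize}
\item[i)] if $B(x,4r)\subset B_1$, then $\mu(G_0\cap B(x,r)\cap B(y,s))\le C\theta(x,4r)s^2$ for all $y$ and $s$;
\item[ii)] if $y\in G_1\cap B_{3/4}$ and $s\le s'\le1/4$, then $\theta(y,s)\le C_1\theta(y,s')$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $(y,w)\in B_1\times\Gamma$ regular if $\int_\Sigma g(\chi,\E u)\,d\cH^1\le c'\int_\Sigma|\E u|\,d\cH^1$ for every segment $\Sigma\subset B_1$ of direction $w$ containing $y$. If $c'$ is small, \eqref{mono} shows that $\int_\Sigma|\E u|\,d\cH^1$ is then at most $C$ times the modulus of the increment of $u\cdot w$ along $\Sigma$. By the maximal inequality on lines, for each $w$ the points $y$ that are not regular have $\mu$-measure at most $C\D$. Give $\Gamma$ the normalised surface measure, and let $G_0$ be the set of points that are regular for at least half of the directions. Then $\mu(B_1\setminus G_0)\le C\D$.

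Let $y\in G_0\cap B(x,r)$, and let $q(y,w)$ be the integral of $|\E u|$ over the chord of $B(x,r)$ through $y$ in direction $w$. Use the segments $[y-s''w,y+s''w]$ and average over $2r<s''<3r$ and over the regular directions. Rigid motions do not affect the increments, so
$$\int_{\{w:\,(y,w)\text{ regular}\}}q(y,w)\,dw\le Cr^{-3}\int_{B(x,4r)}|u-\bar u|\,dx\le C\theta(x,4r).$$
Thus $q(y,w)\le4C\theta(x,4r)$ for at least a quarter of the directions. For fixed $w$, the points of $B(x,r)$ that satisfy this bound and lie in a given ball of radius $s$ have $\mu$-measure at most $C'\theta(x,4r)s^2$, by Fubini's theorem. Integrating in $w$ proves i).

Let $G_1$ be the set of $y$ such that $\mu(B(y,s))\le2\mu(G_0\cap B(y,s))$ for all $s$. Its complement is controlled by \eqref{max}. Assertion ii) follows from i) if $s\le s'/4$, and is trivial otherwise.
\end{proof}

\subsection{A Square Function Estimate}

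Let $\bZ:=(Z-\bar n,\mathbf 1_{B_1\setminus G_1})$. By \eqref{ZL2} and Lemma~\ref{density}, $\int|\bZ|^2d\mu\le C\D$. We denote by $\bZ_U$ the $\mu$-average over a set $U$. For a dyadic cube $Q$ let $\bZ_{Q,j}$ be the function obtained by averaging $\bZ$ over each of the $8^j$ subcubes of depth $j$, and put
$$V(Q):=\sum_{j\ge1}2^{-j}\int_Q|\bZ_{Q,j}-\bZ_Q|^2\,d\mu .$$
Martingale differences are orthogonal in $L^2(\mu)$. In each grid, a given difference is counted $j$ times in the terms of depth $j$. Hence
\begin{equation}\label{sumV}
\sum_QV(Q)\le C\D .
\end{equation}

\begin{lemma}\label{square}
Fix $\rho\in(0,1)$. Let $Q\supset B(x,6r)$ be a dyadic cube of size comparable to $r$ with $\mu(Q)>0$, and let $Y$ be the $\mu$-average of $Z$ over $Q$.
\begin{itemize}
\item[i)] If $\zeta$ is Lipschitz and supported in $B(x,5r)$, then
$$\Big|\int\zeta\,(Z-Y)\,d\mu\Big|\le Cr\|\nabla\zeta\|_\infty\sqrt{V(Q)\,\mu(\supp\zeta+B_{\rho r})}.$$
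\item[ii)] If $|\bZ_Q|\le1/4$ and $U\subset B(x,5r)$, then $\mu(U)\le2\mu(G_1\cap(U+B_{\rho r}))+CV(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $j_0=j_0(\rho)$ so that the subcubes of depth $j_0$ have diameter less than $\rho r$.

i) Let $\zeta_j$ be equal, on each subcube of depth $j$, to the value of $\zeta$ at its centre. Write $\zeta=\zeta_{j_0}+\sum_{j>j_0}(\zeta_j-\zeta_{j-1})$. The term of index $j$ is bounded by $C2^{-j}r\|\nabla\zeta\|_\infty$ and vanishes outside $\supp\zeta+B_{\rho r}$. When it is integrated against $\bZ-\bZ_Q$, we may replace $\bZ$ by $\bZ_{Q,j}$. Since $\|\bZ_{Q,j}-\bZ_Q\|_{L^2(\mu\lfloor Q)}\le2^{j/2}V(Q)^{1/2}$, the claim follows from the Cauchy--Schwarz inequality.

ii) Let $U'$ be the union of the subcubes of depth $j_0$ that meet $U$. If $\mu(U')\le2\mu(U'\cap G_1)$ we are done. Otherwise $|\bZ_{U'}-\bZ_Q|\ge1/4$, while $\mu(U')|\bZ_{U'}-\bZ_Q|^2\le2^{j_0}V(Q)$.
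\end{proof}

\section{Proof of the Main Theorem}\label{proof}

\subsection{The Upper Bounds}

In this subsection we use the original coordinates and do not assume \eqref{hyp}. If $A_0,A_1$ are independent, then for large $t$
\begin{equation}\label{red}
\Theta(t)\le C\,\Phi(R,t^{1/3})+Ct^{-1/3}.
\end{equation}
For \eqref{T2}, fill $\Omega$, up to a set of volume $Ct^{-1/3}$, with copies of $Q_\nu$ of side $t^{-1/3}$, and insert in each an almost optimal pair for $\Phi(R,t^{1/3})$. The perimeter is at most $Ct^{2/3}$, and \eqref{comp} gives \eqref{red}. For \eqref{T1}, let $u$ be affine with strain $2tR$ in $\{|x\cdot\nu|<\frac14\}$, let $(\chi,u)$ take the boundary values outside this slab, and fill the slab in the same way with cubes of side $\frac12$.

The upper bound in Theorem~\ref{main} follows from \eqref{red} and the next proposition, on taking $j$ of order $\log t/\log\log t$.

\begin{proposition}\label{upper}
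If $N=3$ and $A_0,A_1$ are independent, then $\Phi(R,6(j!)^{12})\le C/j$ for all $j\ge2$.
\end{proposition}

\begin{proof}
Let $A:=A_1-A_0$, so that $R+A=2A_1$ and $R-A=2A_0$. In the basis $z,\nu,z\times\nu$ we can write
$$A=S+v\odot\nu+z\odot v',$$
where $S$ is a multiple of $(z\times\nu)\otimes(z\times\nu)$. The matrices $S$ and $R(s):=(z+sv)\odot(\nu+sv')$ are compatible. For $0<\eta\le1$, expanding the products gives
\begin{equation}\label{walk}
R(s)\pm\eta S=(1-\eta)R(s\mp\eta)+\eta(R\pm A+\xi_\pm),\qquad|\xi_\pm|\le C(|s|+s^2+\eta).
\end{equation}
So a fraction $\eta$ of the slip is converted into the flow directions, while the remaining slip takes one step of a random walk. By \eqref{gid}, $\Phi(R\pm A+\xi_\pm,p)\le C(s^2+\eta^2)$.

Let $p_j:=6(j!)^{12}$ and $\Phi_j(s):=\Phi(R(s),p_j)$. For $j\ge2$ take $\eta=2/j$ and $m=j^2$, so that $p_j=m^6p_{j-1}$. Split $R(s)$ into $R(s)\pm\eta S$ by \eqref{lam1}, and apply \eqref{lam2} to \eqref{walk}. The errors are at most $C(1+s^2)\eta^2$, whence
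$$\Phi_j(s)\le(1-\eta)\,\frac{\Phi_{j-1}(s+\eta)+\Phi_{j-1}(s-\eta)}2+C_0\,\eta(s^2+\eta).$$
We claim that $\Phi_j(s)\le C_0(s^2+8/j)$. This is clear for $j=2$, where $\eta=1$. The induction step is
$$(1-\eta)\Big(s^2+\eta^2+\frac8{j-1}\Big)+\eta(s^2+\eta)\le s^2+\frac8{j^2}+\frac8j-\frac8{j(j-1)}\le s^2+\frac8j .$$
Taking $s=0$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fast}]
i) By \eqref{flow} and $\sigma^*:R>0$, the matrix $R$ is normal to some $\cC_i$ at $\sigma^*$, so $H(R)=H_i(R)$. It suffices to use phase $i$ in $\Omega$, or in the slab above.

ii) We may write $A_1-A_0=\tau R+S$ with $S$ compatible. With $\eta:=1/(2+|\tau|)$,
$$R+\eta S=2\eta A_1+(1-\eta-\eta\tau)R,\qquad R-\eta S=2\eta A_0+(1-\eta+\eta\tau)R,$$
and all coefficients are positive. Lemma~\ref{lam} gives $\Phi(R,m^6p)\le(1-\eta)\Phi(R,p)+C/m$. Iterating $j$ times with $m=2^j$, we get $\Phi(R,2N\,2^{6j^2})\le Ce^{-cj}$, and we conclude by \eqref{red}.

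For the last assertions let $\dim L=2$. If $N=2$, then $\det R<0$, so all matrices near $R$ are compatible. If $N=3$ and the phases are isotropic, write $R=\diag(\lambda_1,0,\lambda_3)$ with $\lambda_1>0>\lambda_3$. By uniqueness $\sigma^*$ is invariant under the coordinate reflections, so $\sigma^*,A_0,A_1$ are diagonal. Thus $L$ is a plane $\sum_jq_j\xi_{jj}=0$ of diagonal matrices. If it contains no definite matrix, we may take all $q_j\ge0$. As $R\in L$, we have $(q_1,q_2)\ne0$. Then $\diag(q_2,-q_1,0)\in L$ is compatible and is not a multiple of $R$.
\end{proof}

\subsection{The Rigidity Estimate}

We return to the hypotheses, coordinates and notation of Subsection~\ref{normal}.

\begin{proposition}\label{rigid}
Let $u\in BD(B_1)$ with $Eu\in L^1$ and $\int_{B_1}|\E u|\,dx\le1$, and let $\chi\in BV(B_1;\{0,1\})$. Then, for every $h\in(0,\frac12]$,
$$\int_{B_{1/2}}|\E u|\,dx\le C\Big(\sqrt{\D\log(1/h)}+h\big(1+|D\chi|(B_1)\big)+\|u_2\|_{L^1(B_1)}\Big).$$
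\end{proposition}

By approximation we may take $u$ smooth. We begin by fixing the parameters, none of which depends on $u$, $\chi$ or $h$.

Choose $w\in\Gamma$. Since $Rw\cdot w\ne0$, we have $w_1w_3\ne0$. A \emph{slip plane} is a plane with normal $e_1$ or $e_3$. Choose $\Lambda\ge14$ so large that every line of direction $w$ through $B_1$ crosses every slip plane meeting $B_7$ inside the cube $(-\Lambda/2,\Lambda/2)^3$. Choose $M\ge\max\{100,2\Lambda\}$ so large that $8r\|\nabla\omega\|_{L^1}\le M$ for the kernels of Lemma~\ref{transport}. Set
$$r_k:=\frac{M^{-k}}{12\Lambda}\quad(k\ge0),\qquad\rho:=\frac1{100M},\qquad c_1:=\frac{\rho^2}{8C_1\Lambda^2},\qquad c_2:=\min\{c_1,M^{-4}\}.$$
A last small constant $\kappa\in(0,\frac14)$ is fixed in Lemma~\ref{window} and in Step 1 below.

Let $\ell(y,s):=\int_{-s}^s|\E u|(y+s'w)\,ds'$. Let $X_k$ be the set of $y\in B_{3/4}$ that satisfy at least one of the conditions
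\begin{gather}
y\in G_1,\qquad\theta(y,2\Lambda r_k)\ge h/4,\qquad\theta(y,\rho r_k)\le\theta(y,2\Lambda r_k)/(2C_1);\label{drop}\\
\kappa h\le\ell(y,2\Lambda r_k)\le1/\kappa,\qquad\ell(y,\kappa r_k)\le\ell(y,2\Lambda r_k)/2.\label{split}
\end{gather}
These are the points at which the strain branches at scale $r_k$. By Lemma~\ref{density} ii),
\begin{equation}\label{top}
\theta(y,s)\le16C_1\qquad\text{for }y\in G_1\cap B_{3/4},\ s\le1/4 .
\end{equation}
By the same lemma, if \eqref{drop} holds at $k$, then $\theta(y,2\Lambda r_{k'})\le\frac12\theta(y,2\Lambda r_k)$ for all $k'\ge k+C$. So a given $y$ satisfies \eqref{drop} for at most $C\log(1/h)$ indices. The same is true of \eqref{split}, as $\ell(y,\cdot)$ is monotone. Therefore
\begin{equation}\label{sumX}
\sum_{k\ge0}\mu(X_k)\le C\log(1/h).
\end{equation}

Let $G$ be the set of $x\in G_1\cap B_{1/2}$ such that $\E u(x)\ne0$, $\theta(x,\Lambda r_0)\ge h$, $|\bZ_Q|\le\kappa$ for all dyadic cubes $Q\ni x$, and
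\begin{equation}\label{good}
\int_{B(x,s)}g(\chi,\E u)\,dy+\mu(B(x,s)\setminus G_0)+h|D\chi|(B(x,s))\le\kappa\,\mu(B(x,s)),\qquad 0<s\le1/4 .
\end{equation}
The points with $\theta(x,\Lambda r_0)<h$ are covered by boundedly many balls of measure less than $h$. Together with the maximal inequalities this gives
\begin{equation}\label{bad}
\mu(B_{1/2}\setminus G)\le C\big(\D+h+h|D\chi|(B_1)\big).
\end{equation}

Given $x\in G$, put $m_k:=\mu(B(x,\Lambda r_k))$, and call $y\in B(x,6r_k)$ \emph{$k$-heavy} if $\mu(B(y,\rho r_k))>c_1m_k$. The following lemma says that at each scale either a fixed part of the strain branches, or the heavy points lie near a single slip plane.

\begin{lemma}\label{window}
If $\kappa$ is small enough, $x\in G$ and $\theta(x,\Lambda r_k)\ge h$, then one of the following holds:
\begin{itemize}
\item[a)] $\mu(X_k\cap B(x,\Lambda r_k))\ge\kappa m_k$;
\item[b)] there are no $k$-heavy points;
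\item[c)] there is a slip plane $\Pi$ such that every $k$-heavy point is within $2\rho r_k$ of $\Pi$, and $\mu(B(y,\rho r_k))\ge c_1m_k/2$ for all $y\in\Pi\cap B(x,6r_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that all three fail for a sequence $\kappa_j\le2^{-j}$ and data $u,\chi,h,x,k$ depending on $j$. Let $v_j(y):=r_k^2m_k^{-1}u(x+r_ky)$, so that $\int_{B_\Lambda}|\E v_j|\,dy=1$. After subtracting rigid motions and passing to a subsequence, $v_j\to v$ in $L^1(B_\Lambda)$ and in $L^1$ of almost every chord of direction $w$. We may also assume that the restrictions of $|\E v_j|\,dy$ to the two phases converge weakly$^*$ to measures $\mu^0,\mu^1$. By \eqref{good} and \eqref{gid},
$$Ev=n_0\mu^0+n_1\mu^1 .$$
Hence $Ev$ has values in $L$, and $\pm Ev\,w\cdot w$ is comparable to $\mu^\infty:=\mu^0+\mu^1$.

We claim that on almost every chord the derivative of $v\cdot w$ is supported in at most one point. Consider a chord on which $v_j\to v$ and the support has two points. By lower semicontinuity there are disjoint compact intervals $\Sigma,\Sigma'$ in it, and $\tau>0$, such that $|\E v_j|$ has integral at least $\tau$ over each of them for large $j$. In the original variables, all points of these intervals then satisfy $\ell(y,2\Lambda r_k)\ge\tau m_k/r_k^2\ge\kappa_jh$. Moreover, for $y\in\Sigma$, $y'\in\Sigma'$ and large $j$,
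$$\ell(y,\kappa_jr_k)+\ell(y',\kappa_jr_k)\le\min\{\ell(y,2\Lambda r_k),\ell(y',2\Lambda r_k)\}.$$
So the last inequality in \eqref{split} holds on all of $\Sigma$ or on all of $\Sigma'$. By \eqref{top} for $B(x,3\Lambda r_k)$, the rescaled chords on which the bound $\ell(y,2\Lambda r_k)\le1/\kappa_j$ fails somewhere have measure at most $C\kappa_j$. Almost every chord therefore satisfies this bound for large $j$, and then the rescaled set $X_k$ carries mass at least $\tau$ on the chord under consideration. If such chords had positive measure, Fatou's lemma would give a) for large $j$. The claim follows.

In particular $\mu^\infty$ is singular. By Lemma~\ref{exact}, in the cube $(-\Lambda/2,\Lambda/2)^3$ we have $\beta=0$, and $\gamma$ is the sum of the singular parts of $f_1(x_1)$ and $f_3(x_3)$. These two measures are mutually singular and $\mu^\infty$ is a multiple of $\gamma$, so the support of $\mu^\infty$ is a union of slip planes. By the claim and the choice of $\Lambda$, at most one of them meets $B_7$. Thus $\mu^\infty=\tau'\cH^2\lfloor\Pi$ in $B_7$, for a slip plane $\Pi$ and some $\tau'\ge0$.

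Every limit $y$ of rescaled heavy points has $\mu^\infty(\overline B(y,\rho))\ge c_1$, and so lies within $\rho$ of $\Pi$. Such limits exist because b) fails. Hence $\mu^\infty(B(y,\rho))\ge c_1$ for all $y\in\Pi\cap\overline B_6$. By weak$^*$ convergence and compactness, c) holds for large $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rigid}]
Fix $x\in G$. For each $k$ choose a dyadic cube $Q_k\supset B(x,6r_k)$ of size comparable to $r_k$. Let $Y_k$ be the $\mu$-average of $Z$ over $Q_k$, so that $|Y_k-\bar n|\le\kappa$, and set
$$V_k:=V(Q_k),\qquad b_k:=V_k+\mu(X_k\cap B(x,\Lambda r_k)).$$
Let $k_*\ge0$ be the largest index such that $\theta(x,\Lambda r_k)\ge h$ for all $k\le k_*$. Let $l$ be the first index $l\ge k_*$ with $m_{l+1}\ge c_2m_l$. Both exist, since $u$ is smooth and $\E u(x)\neq0$, so that $m_{k+1}/m_k\to M^{-3}$.

If $k\le k_*$, every point of $G_1\cap B(x,6r_k)$ that is not $k$-heavy satisfies \eqref{drop}, by the choice of $c_1$. Lemma~\ref{square} ii) then gives
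\begin{equation}\label{light}
\mu(U)\le Cb_k\qquad\text{if }k\le k_*,\ U\subset B(x,5r_k)\text{ and }U+B_{\rho r_k}\text{ has no $k$-heavy point.}
\end{equation}
If $l>k_*$, then $m_{k_*+1}<c_1m_{k_*}$, so \eqref{light} applies to $U=B(x,5r_{k_*+1})$ with $k=k_*$. Also $m_{k_*+2}\le\mu(U)$, and $m_{k+1}r_{k+1}^{-3}\le M^{-1}m_kr_k^{-3}$ for $k_*\le k<l$. Summing a geometric series,
\begin{equation}\label{tail}
\sum_{k_*<k\le l}r_k^{-3}\mu(B(x,5r_k))\le Cr_{k_*}^{-3}b_{k_*}.
\end{equation}

\emph{Step 1. One phase dominates at scale $r_l$.} The definitions of $k_*$ and $l$ give $\theta(x,\Lambda r_l)\le Ch$. By Lemma~\ref{density} i) we may apply \eqref{MZ} to $\mu\lfloor(G_0\cap B(x,r_l))$ with $\theta=Ch$. In view of \eqref{good}, there is $i\in\{0,1\}$ with $\mu(B(x,r_l)\cap\{\chi\ne i\})\le C\kappa m_l$. Using \eqref{good} and \eqref{gid} once more,
$$\int_{B(x,r_l)}\big|\E u-|\E u|n_i\big|\,dy\le C\sqrt\kappa\,m_l .$$
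Let $\varphi_l\in C_c^\infty(B(x,r_l))$ be a standard mollifier centred at $x$, with $\varphi_l\ge cr_l^{-3}$ on $B(x,r_l/2)$. Then $\int\varphi_l\,d\mu\ge cr_l^{-3}m_{l+1}\ge cc_2r_l^{-3}m_l$. The constants in this step do not depend on $\kappa$. By \eqref{n22} we can therefore fix $\kappa$ so small that Lemma~\ref{transport} applies to every $Y_k$ and
\begin{equation}\label{pure}
\Big|\int\varphi_l\,\beta_{Y_l}\,dy\Big|\ge c\,r_l^{-3}m_l .
\end{equation}

\emph{Step 2. A chain of test functions that avoids the heavy points.} For $k=l-1,\dots,0$ we choose below a direction $d_k\in\{\pm e_1,\pm e_3\}$ and put $\varphi_k:=\varphi_{k+1}*\omega_k$, where $\omega_k$ is the kernel of Lemma~\ref{transport} for $Y_k,d_k,r_k$. By induction $\varphi_k$ has integral one and is supported in the convex set $S_k$, where $S_l:=\overline B(x,r_l)$ and
$$S_k:=\{y\in\overline B(x,4r_k):(y-x)\cdot d_k\ge r_k/4\},\qquad k<l .$$
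The kernels may change sign, but by the choice of $M$
$$\|\varphi_k-\omega_k(\cdot-x)\|_{L^1}\le4r_{k+1}\|\nabla\omega_k\|_{L^1}\|\varphi_{k+1}\|_{L^1}\le\tfrac12\|\varphi_{k+1}\|_{L^1}.$$
Hence $\|\varphi_k\|_{L^1}\le C$, and so $|\nabla^j\varphi_k|\le Cr_k^{-3-j}$ for $j\le3$. Define the following subsets of $B(x,5r_k)$:
$$S_k^+:=S_k+B_{r_k/10},\qquad U_k:=S_{k+1}+B^{d_k}_{3r_k}+B_{\rho r_k}.$$
For $k>k_*$ the direction $d_k$ is arbitrary. We claim that for $k\le k_*$, $k<l$, it can be chosen so that
\begin{equation}\label{chain}
\mu(S_k^+)\le Cb_k,\qquad\mu(U_k)\le C\big(b_k+\mu(S_{k+1}^+)\big).
\end{equation}
In cases a) and b) of Lemma~\ref{window} we have $\mu(B(x,5r_k))\le Cb_k$, and any direction will do. In case c) we take $d_k$ normal to $\Pi$, and distinguish two possibilities.

If $\dist(S_{k+1},\Pi)>5\rho r_k$, the convex set $S_{k+1}$ lies on one side of $\Pi$, and we let $d_k$ point to that side. Then $\dist(U_k,\Pi)\ge4\rho r_k$, and $\mu(U_k)\le Cb_k$ by \eqref{light}.

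Otherwise we take either normal. Since $\rho r_k=r_{k+1}/100$, the set $S_{k+1}^+$ contains a ball $B(y,\rho r_k)$ with $y\in\Pi$. Therefore $\mu(U_k)\le m_k\le2c_1^{-1}\mu(S_{k+1}^+)$.

In both cases $(y-x)\cdot d_k\le5r_{k+1}\le r_k/20$ on $\Pi$. Thus $\dist(S_k^+,\Pi)\ge r_k/10$, and \eqref{light} bounds $\mu(S_k^+)$. This proves \eqref{chain}.

Put
$$\mathcal V(x):=\sum_{k=0}^lr_k^{-3}V_k,\qquad\mathcal B(x):=\sum_{k=0}^lr_k^{-3}b_k .$$
By \eqref{chain} and \eqref{tail},
\begin{equation}\label{total}
\sum_{k<l}r_k^{-3}\big(\mu(U_k)+\mu(S_{k+1}^+)\big)\le C\big(\mathcal B(x)+r_l^{-3}m_l\big).
\end{equation}

\emph{Step 3. Summation along the chain.} Let $k<l$. By Lemma~\ref{transport} and Lemma~\ref{square} i),
$$\Big|\int(\varphi_{k+1}-\varphi_k)\beta_{Y_k}\,dy\Big|\le Cr_k^{-3}\sqrt{V_k\,\mu(U_k)}.$$
Next let $\zeta:=\max\{0,1-\dist(\cdot,S_{k+1})/(\rho r_k)\}$. Apply Lemma~\ref{square} i) to $\zeta$ in both $Q_k$ and $Q_{k+1}$, and subtract. With \eqref{ZL2} we get
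$$\Big|\int\varphi_{k+1}(\beta_{Y_{k+1}}-\beta_{Y_k})\,dy\Big|\le Cr_k^{-3}|Y_{k+1}-Y_k|\int\zeta\,d\mu\le Cr_k^{-3}\sqrt{(V_k+V_{k+1})\,\mu(S_{k+1}^+)}.$$
At the largest scale, an integration by parts and \eqref{ZL2} give
$$\Big|\int\varphi_0\beta_{Y_0}\,dy\Big|\le\Big|\int\varphi_0\,\partial_2u_2\,dy\Big|+C|Y_0-\bar n|\,\mu(Q_0)\le C\big(\|u_2\|_{L^1}+\sqrt\D\big).$$
We add these inequalities and use \eqref{pure}, \eqref{total} and the Cauchy--Schwarz inequality:
$$r_l^{-3}m_l\le C\big(\|u_2\|_{L^1}+\sqrt\D\big)+C\sqrt{\mathcal V(x)\big(\mathcal B(x)+r_l^{-3}m_l\big)}.$$
Since $\mathcal V\le\mathcal B$, Young's inequality yields
\begin{equation}\label{point}
\mu(B(x,r_l))\le Cr_l^3\Big(\|u_2\|_{L^1}+\sqrt\D+\sqrt{\mathcal V(x)\mathcal B(x)}\Big).
\end{equation}

\emph{Step 4. Covering.} By Besicovitch's theorem, $G$ is covered by countably many balls $B(x_j,s_j)$ of bounded overlap, with $x_j\in G$ and $s_j=r_{l(x_j)}$. In particular $\sum_js_j^3\le C$. For fixed $k$, the balls with $s_j\le r_k$ whose centres lie in a given set of diameter $Cr_k$ have total volume at most $Cr_k^3$. Also, a dyadic cube can be $Q_k$ for only boundedly many $k$. Exchanging the order of summation and using \eqref{sumV}, \eqref{sumX} and $\D\le2$, we find
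$$\sum_js_j^3\,\mathcal V(x_j)\le C\sum_QV(Q)\le C\D,\qquad\sum_js_j^3\,\mathcal B(x_j)\le C\D+C\sum_k\mu(X_k)\le C\log(1/h).$$
Summing \eqref{point} gives $\mu(G)\le C\big(\|u_2\|_{L^1}+\sqrt{\D\log(1/h)}\big)$. Together with \eqref{bad}, this completes the proof.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[End of the proof of Theorem~\ref{main}]
Let $(\chi,u)$ be a competitor of finite energy. In the case \eqref{T1} we first divide $u$ by $t$. Let $\D_0$ be the integral of $g(\chi,\E u)$ and let $p$ be the perimeter, both taken in $Q_\nu$ or in $\Omega$. It suffices to prove that
\begin{equation}\label{key}
\D_0\ge\frac c{\log(2+p)}.
\end{equation}
Indeed, by \eqref{comp} we then have $\Theta(t)\ge\inf_{p\ge0}\{c/\log(2+p)+p/t\}\ge c'/\log t$.

Consider \eqref{T1}. Extend $(\chi,u)$ by its boundary values outside the strip, and let $\chi_j(x):=\chi(jx)$, $u^j(x):=u(jx)$. The perimeter per period is at most $p+C$. As $j\to\infty$, we have $u^j\to z\mathbf 1_{\{x\cdot\nu>0\}}$ in $L^1_{\rm loc}$, and $|\E u^j|\,dx$ converges weakly$^*$ to $\tau\cH^2\lfloor\nu^\perp$, where $\tau:=\int_{Q_\nu}|\E u|\,dx\ge|R|$.

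Pass to the coordinates of Subsection~\ref{normal}. There $z\odot\nu$ is a multiple of $e_1\odot e_3$, so the second component of $u^j$ tends to zero. Divide $u^j$ by $C\tau$, with $C$ large, and apply Proposition~\ref{rigid}. In the limit $j\to\infty$ we obtain
$$c\le\sqrt{\D_0\log(1/h)}+h(1+p)\qquad\text{for all }h\in(0,\tfrac12].$$
The choice $h=c'/(1+p)$, with $c'$ small, gives \eqref{key}.

Now consider \eqref{T2}, directly in the coordinates of Subsection~\ref{normal}. If \eqref{key} fails, there are competitors $(\chi_j,u^j)$ with $\D_{0,j}\log(2+p_j)\to0$. By \eqref{comp} and the coercivity of $H_i$, the strains $\E u^j$ are bounded in $L^1$. By \eqref{gid}, $\dist(\E u^j,L)\to0$ in $L^1$. Extend $u^j-Rx$ by zero. A subsequence converges in $L^1(\Rb^3)$ to a compactly supported $v$ such that $Ev$ has values in $L$. Lemma~\ref{exact}, in a large cube, gives first $\beta=0$ and then $\gamma=0$. Hence $v=0$.

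Thus $u^j\to Rx$ in $L^1(\Omega)$. On a fixed ball in $\Omega$ the second component of $u^j$ tends to zero. On the concentric ball of half the radius, $\int|\E u^j|\,dx$ stays bounded away from zero, by lower semicontinuity. After rescaling, Proposition~\ref{rigid} with $h=c'/(1+p_j)$ and $c'$ small gives $\D_{0,j}\log(2+p_j)\ge c$ for large $j$. This contradiction proves \eqref{key} and the theorem.
\end{proof}

\end{document}
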